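\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{cond}{Assumption}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Exact Error Amplification in the Robust Chinese Remainder Theorem for Multiple Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust Chinese Remainder Theorem (CRT) aims to return each unknown number with an error no larger than the residue error $\delta$. For $N$ numbers in $[0,D)$ with unordered residues, the known deterministic schemes use moduli whose least common multiple is of order $D^N$. We determine how much accuracy is lost when less redundancy is used. Let $g$ be the least number of groups into which the moduli can be split so that each group has least common multiple below $D$. For small $\delta$, every reconstruction scheme has worst-case error at least $(2\lceil N/g\rceil-1)\delta$. Explicit moduli attain this value exactly whenever $g\ge\log_2N+4$. In that range, error $(2c-1)\delta$ therefore costs a least common multiple of $D^{\lceil N/c\rceil-1+o(1)}$, provided that each modulus is $D^{o(1)}$. For arbitrary moduli with pairwise greatest common divisor $\Gamma$, we also give a necessary and sufficient condition for error $\delta$ when $\delta<\Gamma/(4N)$, and show that $g\ge3N-1$ suffices for all $\delta<\Gamma/4$.
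\end{abstract}

\section{Introduction}
\noindent An undersampled waveform reveals its frequencies only modulo the sampling rate, and a phase measurement reveals a distance only modulo the wavelength. With several targets, one must recover $N$ numbers in a range $[0,D)$ from $L$ lists of residues, each unordered and noisy. The usual moduli are $m_l=\Gamma M_l$ with pairwise co-prime $M_l$. Earlier work follows two lines.

\begin{itemize}
\item \textbf{Uniqueness:} Without errors, the question is how large $D$ can be before two inputs produce the same lists. Pigeonhole arguments allow $D$ to be about the $N$th root of the least common multiple (lcm) of the moduli \cite{xia,liao}. The exact range for $N=2$ was found in \cite{two}.
\item \textbf{Accuracy:} For one number, residue errors of size $\delta<\Gamma/4$ lead to a reconstruction error of at most $\delta$ \cite{closed}. The tradeoff between the range and the tolerable error has been studied in \cite{towards} and, recently, in \cite{guo}.
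\end{itemize}

The two lines were joined in \cite{rtwo}. There, two integers are recovered with error at most $\delta$, for $\delta<\Gamma/8$, throughout the range of uniqueness. For general $N$, the scheme of \cite{tsp} achieves error $\delta$ for $\delta<\Gamma/(4N)$, with an lcm of order $D^N$. Xiao, Zhang and Xiao \cite[Theorem 4]{found} admit residue errors up to $\Gamma/4$ at comparable redundancy. Their bound on the reconstruction error is $3\Gamma/4$, or $\Gamma/4$ if the residues of different numbers are well separated.

Du, Wang and Xiao \cite{du} take error $\delta$ as the benchmark of robustness. They observe that the deterministic schemes reach it with a number of moduli proportional to $N$, and this cost motivates their statistical estimators. We ask whether the cost is necessary, and what happens to the accuracy when it is not paid.

The case $N=2$ suggests that accuracy comes for free once uniqueness holds. This is false in general. The relevant parameter is the covering number $g$ of Definition \ref{df:g}, which is roughly the logarithm of the lcm to base $D$. Our contributions are the following.

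\begin{itemize}
\item For all moduli, errors are amplified by a factor of at least $2\lceil N/g\rceil-1$ (Theorem \ref{th:lower}). There is a counterpart for Gaussian errors (Corollary \ref{co:gauss}). For $\delta<\Gamma/(4N)$, error $\delta$ is achievable if and only if uniqueness holds and $g\ge N$ (Theorem \ref{th:crit}).
\item The factor $2\lceil N/g\rceil-1$ is attained exactly, for every $N$ and every $g\ge\log_2N+4$ (Theorem \ref{th:exact}). This gives the optimal redundancy exponent for a prescribed accuracy (Corollary \ref{co:exp}). For $N\ge15$, it is $N-1$ for error $\delta$ and $\lceil N/2\rceil-1$ for error $3\delta$.
\item For all moduli with $g\ge3N-1$, error $\delta$ is achievable for every $\delta<\Gamma/4$, with no separation hypothesis (Theorem \ref{th:quarter}). Conversely, some moduli with $g=N$ allow essentially no reconstruction at a noise level below $\Gamma/4$ (Corollary \ref{co:bad}).
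\end{itemize}

We know of no earlier lower bound above $\delta$ for small errors within the range of uniqueness. The closest stability results that we know concern sorted linear projections of point sets in the Euclidean norm \cite{dym}. Our upper bound borrows a tool from list recovery: the combination of subspace designs with an entropy inequality, due to Brakensiek, Chen, Dhar and Zhang \cite{bcdz}.

Section II fixes the model. Section III proves the lower bound and the criterion for error $\delta$. Section IV constructs the optimal moduli. Section V treats errors up to $\Gamma/4$, and Section VI concludes.

\section{Background}
\noindent Let $N\ge2$, let $M_1,\dots,M_L\ge2$ be pairwise co-prime integers with product $P$, and let $m_l=\Gamma M_l$. The dynamic range is $D=\Gamma K$ for an integer $K>\max_lM_l$. To avoid a boundary case, we assume that $K$ is not a product of some of the $M_l$.

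An \emph{input} is a multiset $Y=\{Y_1,\dots,Y_N\}$ of reals in $[0,D)$. As in \cite{du}, for each $l$ we observe the unordered list of the $N$ residues of $Y_i+\Delta_{il}$ modulo $m_l$. A reconstruction scheme is any map from observations to multisets $\hat Y$ of $N$ reals. Its error is
\[
d(Y,\hat Y)=\min_\pi\max_i|Y_i-\hat Y_{\pi(i)}|=\max_i|Y_{(i)}-\hat Y_{(i)}|,
\]
where $\pi$ runs over permutations and $Y_{(i)}$ is the $i$th smallest element. The minimax error is
\[
E(\delta)=\inf_{\text{schemes}}\ \sup_{Y,\ |\Delta_{il}|\le\delta}d(Y,\hat Y).
\]
No restriction is placed on running time. Table I collects the notation.

\begin{table}
\caption{List of Notations}
\centering
\begin{tabular}{ll}
\hline
Notation & Meaning\\
\hline
$N$, $L$ & Numbers of unknowns and of moduli\\
$m_l=\Gamma M_l$ & Moduli, with lcm $\Gamma P$\\
$D=\Gamma K$ & Dynamic range\\
$g$ & Covering number\\
$\delta$, $\eta=2\delta$ & Residue error bound and its double\\
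$E(\delta)$ & Minimax reconstruction error\\
$d_m(a,b)$ & Distance from $a-b$ to $m\Z$\\
\hline
\end{tabular}
\end{table}

\begin{df}\label{df:g}
The covering number $g$ is the least number of groups into which $M_1,\dots,M_L$ can be split so that every group has product at most $K$.
\end{df}

Let $M=\max_lM_l$. If groups are filled greedily, all but the last have product above $K/M$. Hence
\begin{equation}\label{eq:gP}
(K/M)^{g-1}\le P\le K^g.
\end{equation}
We will also use the following consequence of co-primality: if every $M_l$ divides one of $n$ given nonzero integers of absolute value at most $K$, then $g\le n$.

Uniqueness in the errorless problem is the following condition. It is assumed only where stated.

\begin{cond}\label{as:u}
A multiset of $N$ integers in $\{0,\dots,K\}$ is determined by its multisets of residues modulo $M_1,\dots,M_L$.
\end{cond}

Assumption \ref{as:u} holds if $g>N$. Indeed, take two distinct multisets with the same residues and cancel their common elements. A remaining element of the first is congruent, modulo each $M_l$, to one of at most $N$ other integers, so $g\le N$. The assumption also holds, for every $N$, if
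\begin{equation}\label{eq:deg}
K\le\textstyle\sum_l(M_l-1).
\end{equation}
In that case the difference of the two generating polynomials has degree at most $K$ and vanishes at $1+\sum_l(M_l-1)$ roots of unity, so it is zero.

\emph{In all proofs we rescale to $\Gamma=1$ and write $\eta=2\delta$.} Call two inputs $X,Y$ \emph{confusable} if, for each $l$, their elements can be paired so that $d_{m_l}(x,y)\le\eta$ for every pair. Such a pairing extends to a pairing of the periodic multisets $X+m_l\Z$ and $Y+m_l\Z$ in which partners are at most $\eta$ apart. The next lemma is the standard argument of optimal recovery.

\begin{lm}\label{lm:conf}
$E(\delta)=\frac12\sup\{d(X,Y):X,Y\text{ confusable}\}$.
\end{lm}
\begin{proof}
Two inputs can produce the same observation exactly when they are confusable; for the ``if'' part, take the midpoints of the pairs. The triangle inequality then gives the lower bound. For the upper bound, consider all inputs consistent with an observation, and let $\hat Y_i$ be midway between the infimum and the supremum of their $i$th smallest elements.
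\end{proof}

\section{Bound One: Error Amplification for Arbitrary Moduli}
\noindent In this section we show that a large displacement of one number can be hidden behind small displacements of the others. In an unordered list, moving every point of a chain one step forward looks the same as moving its first point to the far end. This effect is familiar from perturbed lattices \cite{peres}. One chain serves all the moduli of a group, so $g$ chains suffice. We also move each chain backwards by $\eta$, which doubles the distance that it can hide.

\begin{thm}\label{th:lower}
Let $c=\lceil N/g\rceil$. For all moduli and all $0<\delta<\Gamma/(4c)$,
\[
E(\delta)\ge(2c-1)\,\delta.
\]
\end{thm}
\begin{proof}
Split the moduli into $g$ groups with products $P_1,\dots,P_g\le K$. By the choice of $K$, we have $2\le P_j\le K-1$. Since $1+g(c-1)\le N$, we can fix a multiset $Z$ of $N-1-g(c-1)$ points of $[1,K)$. With $1\le j\le g$ and $1\le i\le c-1$, put
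\begin{align*}
X&=\{0\}\cup\{P_j+2i\eta\}_{i,j}\cup Z,\\
Y&=\{(2c-1)\eta\}\cup\{P_j+(2i-1)\eta\}_{i,j}\cup Z.
\end{align*}
Both are inputs, because $2c\eta<1$. Their smallest elements show that $d(X,Y)\ge(2c-1)\eta$.

Let $M_l$ belong to group $j$. Modulo $M_l$, the smallest element and the $j$th chain of $X$ become
\[
0,\ 2\eta,\ \dots,\ (2c-2)\eta,
\]
while those of $Y$ become
\[
\eta,\ 3\eta,\ \dots,\ (2c-1)\eta.
\]
Pair these in order. Pair the points of each other chain in order, and pair $Z$ with itself. All distances are at most $\eta$, so $X$ and $Y$ are confusable. Lemma \ref{lm:conf} completes the proof.
\end{proof}

As an example, take $\Gamma=100$ and $M_l=23,29,31$, the first three moduli in the simulations of \cite{du}. Let $K=32$, $N=4$ and $\delta=5<\Gamma/(4N)$. Assumption \ref{as:u} holds by (\ref{eq:deg}). Nevertheless, the inputs
\[
\{0,2320,2920,3120\},\qquad\{30,2310,2910,3110\}
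\]
can both produce the three lists $\{5,25,615,815\}$, $\{5,25,215,2315\}$ and $\{5,25,2315,2915\}$. Every scheme errs by at least $15=3\delta$ on one of them.

The same mechanism works for the Gaussian errors considered in \cite{du}. Let $\Phi$ be the standard normal distribution function.

\begin{cor}\label{co:gauss}
Let the $\Delta_{il}$ be independent Gaussians with mean $0$ and variance $\sigma^2$. Let $c=\lceil N/g\rceil$ and $0<\epsilon<\Gamma/2$. For every estimator there is an input $Y$ with
\[
\Pr\big(d(Y,\hat Y)\ge\epsilon\big)\ge\Phi\big(-(\epsilon/\sigma)\sqrt{L/c}\,\big).
\]
\end{cor}
\begin{proof}
Put $\theta=2\epsilon/c$. Let both inputs contain $Z$ and the points $P_j+i\theta$, with $Z,i,j$ as above. Add $0$ to the first and $c\theta$ to the second, so that their distance is $2\epsilon$. Modulo each $M_l$, the second is obtained from the first by shifting $c$ residues by $\theta$. The two observations are therefore the same function of two Gaussian vectors with covariance $\sigma^2I$ and means $\theta\sqrt{cL}$ apart. Any test between these errs, under one of the hypotheses, with probability at least $\Phi(-\theta\sqrt{cL}/(2\sigma))$. An estimate with error below $\epsilon$ decides the test correctly.
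\end{proof}

If the correspondence and the folding numbers were known, averaging would fail with probability at most $2N\Phi(-\epsilon\sqrt L/\sigma)$. At high signal-to-noise ratio, the worst-case loss is thus at least $10\log_{10}\lceil N/g\rceil$ dB.

We next show that, for small errors, chains and non-uniqueness are the only obstacles to error $\delta$. Call $x\in X$ and $y\in Y$ \emph{neighbors} if $|x-y|\le\eta$. Call $S\subseteq X$ \emph{deficient} if it has fewer than $|S|$ neighbors. By Hall's theorem, a deficient set exists whenever $d(X,Y)>\eta$.

\begin{lm}\label{lm:hall}
Let $\Gamma=1$ and $\eta<1/2$. Let $X,Y$ be confusable and let $S\subseteq X$ be deficient. There are $\alpha\le\beta$ in $S$, with $\beta-\alpha\le2\eta(|S|-1)$, for which the following holds. Put $J=[\alpha,\beta]$, $J^+=[\alpha-\eta,\beta+\eta]$ and
\[
\omega(n)=|(Y+n)\cap J^+|-|(X+n)\cap J|.
\]
Then $\Omega=\{n\in\Z:\omega(n)>0\}$ satisfies $0\notin\Omega$ and $|\Omega|\ge g$.
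\end{lm}
\begin{proof}
Some connected component of $\bigcup_{x\in S}[x-\eta,x+\eta]$ contains more points of $S$ than of $Y$. Take it as $J^+$. Then $\omega(0)<0$, and the bound on $\beta-\alpha$ holds. The periodic pairing gives $\sum_{n\in M_l\Z}\omega(n)\ge0$ for each $l$. Hence every $M_l$ divides an element of $\Omega$. Each $n\in\Omega$ is nonzero and has $|n|<K+\eta$, so $|n|\le K$. Therefore $g\le|\Omega|$.
\end{proof}

\begin{thm}\label{th:crit}
Let $0<\delta<\Gamma/(4N)$. If $g\ge N$ and Assumption \ref{as:u} holds, then $E(\delta)=\delta$. In every other case, $E(\delta)\ge3\delta$.
\end{thm}
\begin{proof}
Theorem \ref{th:lower} gives $E(\delta)\ge\delta$ always, and $E(\delta)\ge3\delta$ if $g<N$. If Assumption \ref{as:u} fails, take two integer multisets that violate it and replace each occurrence of $K$ by $K-\epsilon$. For small $\epsilon>0$ this gives confusable inputs at distance at least $1-\epsilon$. Hence $E(\delta)\ge1/2>3\delta$.

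Now let $g\ge N$, and suppose that $X,Y$ are confusable with $d(X,Y)>\eta$. We show that Assumption \ref{as:u} fails. In Lemma \ref{lm:hall}, $J^+$ has length at most $2N\eta<1$, so each $y\in Y$ has at most one integer translate in $J^+$. Since $|\Omega|\ge N$, every $y$ has such a translate, and the shift is nonzero. Thus $J^+$ contains no point of $Y$, and $\{\alpha\}$ is itself deficient. Repeat the argument with $S=\{\alpha\}$. It shows that every $y-\alpha$ is within $\eta$ of a nonzero integer.

Round all elements of $X-\alpha$ and $Y-\alpha$ to the nearest integer. If $x$ is paired with $y$ modulo $M_l$, then $x-\alpha$ is within $2\eta<1/2$ of an integer congruent to the rounding of $y-\alpha$. The two rounded multisets therefore have the same residues. They are distinct, since only the first contains $0$. Any two of their elements differ by less than $K+1$, so a common translate lies in $\{0,\dots,K\}$.
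\end{proof}

For $N=2$, Assumption \ref{as:u} already forces $g\ge2$. This explains why no amplification appears in \cite{rtwo}.

\section{Bound Two: Explicit Moduli with Optimal Amplification}
\noindent We now show that Theorem \ref{th:lower} is exact. Its example spends $g$ auxiliary numbers on each step of length $2\eta$. The difficulty is to rule out cheaper examples in which many displaced numbers hide one another. We do so by replacing numbers with polynomials, whose coincidences can be controlled by entropy.

Throughout this section, $L$ and $u$ are positive integers with
\begin{equation}\label{eq:range}
\lceil L/u\rceil\ge\log_2N+4.
\end{equation}
Put $\nu=3NL$, $k=u\nu+1$, $a_l=l\cdot L!$ and $B=8N(1+a_L)^k$. Choose any integer $Q\ge B^{2Nk+1}$ with $Q\equiv1\pmod{L!}$, and set
\begin{equation}\label{eq:mod}
M_l=(Q+a_l)^\nu,\qquad K=Q^k.
\end{equation}

A prime dividing two of $Q,Q+a_1,\dots,Q+a_L$ divides their difference, so it is at most $L$. But these numbers are all $1$ modulo $L!$. Hence $K,M_1,\dots,M_L$ are pairwise co-prime. Moreover,
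\begin{equation}\label{eq:size}
M_l^u\le(2Q)^{k-1}<K<M_l^{u+1}.
\end{equation}
So a group can hold any $u$ moduli and no more, and $g=\lceil L/u\rceil$. In the notation of \cite{du}, a single number needs $L_{\min}=u+1$ moduli.

\begin{df}
A label is a polynomial in $\Z[z]$ of degree at most $k$ with zero constant term. For labels $\phi,\psi$, write $\phi\sim_l\psi$ if $(z+a_l)^{\nu-1}$ divides the derivative $\phi'-\psi'$.
\end{df}

Each $\sim_l$ is an equivalence relation. The first lemma attaches labels to the numbers. It uses dilation by Dirichlet's theorem, as in rectification arguments \cite{blr}.

\begin{lm}\label{lm:block}
Let $T$ be a set of at most $2N$ points of $[0,K)$. There are at most $2N$ disjoint closed intervals $I_\phi$, called blocks, indexed by distinct labels and of total length less than $Q$, such that:
\begin{enumerate}
\item for each $y\in T$, some block contains $[y-1,y+1]$;
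\item if $t_1\in I_\phi$, $t_2\in I_\psi$ and $t_1-t_2\in M_l\Z$, then $\phi\sim_l\psi$.
\end{enumerate}
\end{lm}
\begin{proof}
By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le q\le B^{2Nk}\le Q/B$ such that $qy/Q^j$ is within $1/B$ of an integer $n_j(y)$, for all $y\in T$ and $1\le j\le k$. Set $n_{k+1}(y)=0$ and
\[
\phi_y(z)=\sum_{j=1}^k\big(n_j(y)-Qn_{j+1}(y)\big)z^j.
\]
For $j<k$ the coefficient has absolute value at most $(Q+1)/B$, and for $j=k$ at most $q$. Both bounds are at most $2Q/B$. Also $\phi_y(Q)=Qn_1(y)$, so $|qy-\phi_y(Q)|\le Q/B$. For each label $\phi$ that occurs, put
\[
I_\phi=\{t:|qt-\phi(Q)|\le2Q/B\}.
\]
Property 1) follows from $q\le Q/B$. The total length is at most $8NQ/B<Q$.

We use the following fact about digits, which is immediate by induction. If $w,b_0,b_1,\dots$ are integers with $|b_j|<w$, and $w^r$ divides $\sum_jb_jw^j$, then $b_0=\dots=b_{r-1}=0$. It shows that the values $\phi(Q)$ of our labels are distinct. They are multiples of $Q$ and $4Q/B<Q$, so the blocks are disjoint.

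For 2), the number $b=q(t_1-t_2)-\phi(Q)+\psi(Q)$ is an integer with $|b|\le4Q/B$. The polynomial $\chi=\phi-\psi+b$ has coefficients of absolute value at most $4Q/B$, and $(Q+a_l)^\nu$ divides $\chi(Q)=q(t_1-t_2)$. Expand $\chi$ in powers of $z+a_l$. The new coefficients are integers of absolute value at most
\[
\frac{4Q}B\sum_{j=0}^k(1+a_l)^j\le\frac{8Q(1+a_L)^k}B<Q.
\]
The fact about digits, with $w=Q+a_l$, shows that $(z+a_l)^\nu$ divides $\chi$. Differentiating gives $\phi\sim_l\psi$.
\end{proof}

The next lemma is the entropic form of the discrete Brascamp--Lieb inequality \cite{cdksy}; see \cite[Theorem 1.8]{bcdz} for finite fields. We recall the known proof because we need it over $\mathbb Q$. Here $H$ is Shannon entropy, and $Z+W$ denotes the coset of $Z$.

\begin{lm}\label{lm:bl}
Let $W_1,\dots,W_L$ be subspaces of a finite-dimensional space $V$. Suppose that $t_l\ge0$ and $\sum_lt_l\dim(U\cap W_l)\le\dim U$ for every subspace $U$. Then every finitely supported random vector $Z$ in $V$ satisfies
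\[
\textstyle\sum_lt_lH(Z\mid Z+W_l)\le H(Z).
\]
\end{lm}
\begin{proof}
Use induction on $\dim V$, and discard the indices with $W_l=0$. Taking $U=W_l$ gives $t_l\le1$. There are finitely many distinct constraints, so the admissible vectors $(t_l)$ form a polytope. It suffices to treat its vertices. If no $U$ with $0\ne U\ne V$ gives equality, a vertex has at most one nonzero coordinate, and the claim is clear.

Otherwise, fix such a $U$. The hypothesis holds for the subspaces $U\cap W_l$ of $U$. It also holds for the images of the $W_l$ in $V/U$. Indeed, for $U_1\supseteq U$, the image of $W_l$ meets $U_1/U$ in dimension $\dim(U_1\cap W_l)-\dim(U\cap W_l)$. By the chain rule,
\begin{align*}
H(Z\mid Z+W_l)\le{}&H(Z+U\mid Z+U+W_l)\\
&+H(Z\mid Z+(U\cap W_l)).
\end{align*}
Apply induction in $V/U$ to the first terms. Apply it in $U$, conditionally on $Z+U$, to the second terms. The weighted sum is at most $H(Z+U)+H(Z\mid Z+U)=H(Z)$.
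\end{proof}

We can now prove the key lemma: no nonempty set of labels can be hidden by fewer than $g$ others.

\begin{lm}\label{lm:iso}
Let $\cT$ be a set of at most $2N$ labels, partitioned into $\cS\ne\emptyset$ and $\cH$. Suppose that for every $\phi\in\cS$ and every $l$ there is $\psi\in\cT\setminus\{\phi\}$ with $\psi\sim_l\phi$. Then $|\cH|\ge g$.
\end{lm}
\begin{proof}
Distinct labels have distinct derivatives. Let $V$ be the rational span of these derivatives, and let $W_l$ consist of the elements of $V$ divisible by $(z+a_l)^{\nu-1}$. We use the Wronskian argument of \cite{gk}. The Wronskian of a subspace $U$ of dimension $r$, $1\le r\le2N$, is a nonzero polynomial of degree at most $rk$. Up to a scalar it does not depend on the basis. A basis extending one of $U\cap W_l$ shows that it vanishes at $-a_l$ to order at least $(\nu-r)\dim(U\cap W_l)$. Hence Lemma \ref{lm:bl} applies with
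\[
t_l=\rho/L,\qquad\rho=L(\nu-2N)/k.
\]
Since $L-u(g-1)\ge1$, we have
\[
k(\rho-g+1)\ge\nu-2NL-(g-1)>0.
\]
Thus $\rho>g-1$, and (\ref{eq:range}) gives $\rho>4$ and $2N<2^{\rho-2}$. Write $s=|\cS|$ and $h=|\cH|$. It suffices to derive a contradiction from $h<\rho$.

Give weight $1$ to each element of $\cS$ and weight $p\in(0,1]$ to each element of $\cH$. For a set $C$ with weights $w_i$ and total weight $w$, put $\Lambda(C)=\sum_iw_i\ln(w/w_i)$. Adding elements to $C$ does not decrease $\Lambda(C)$. Apply Lemma \ref{lm:bl} to the distribution proportional to the weights, and multiply by $s+hp$. We obtain
\begin{equation}\label{eq:ent}
\frac\rho L\sum_l\sum_C\Lambda(C)\le(s+hp)\ln(s+hp)+hp\ln\frac1p,
\end{equation}
where $C$ runs over the classes of $\sim_l$ in $\cT$. A class with $j\ge2$ elements of $\cS$ has $\Lambda(C)\ge j\ln2$. A class with exactly one element of $\cS$ also meets $\cH$, so
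\[
\Lambda(C)\ge(1+p)\ln(1+p)+p\ln(1/p)\ge p\ln(e/p).
\]

\emph{Case 1: $s=1$.} The left side of (\ref{eq:ent}) is at least $\rho p\ln(e/p)$. Divide by $p\ln(1/p)$ and let $p\to0$. This gives $\rho\le h$, a contradiction.

\emph{Case 2: $2\le s\le\rho$.} Take $p=1/\rho<1/4$, so that $p\ln(e/p)<\ln2$ and $hp<1$. The left side of (\ref{eq:ent}) is at least $s(1+\ln\rho)$. Therefore
\[
f_1(s):=(s-1)\ln\rho+s-(s+1)\ln(s+1)\le0.
\]
This is impossible, because $f_1$ is concave and
\begin{align*}
f_1(2)&\ge\ln4+2-3\ln3>0,\\
f_1(\rho)&=\rho-2\ln\rho-(\rho+1)\ln(1+1/\rho)\\
&\ge4-2\ln4-5\ln(5/4)>0.
\end{align*}

\emph{Case 3: $s>\rho$.} Let $b$ be the average over $l$ of the number of classes with exactly one element of $\cS$. With $p=1$, each such class has $\Lambda(C)\ge2\ln2$, so (\ref{eq:ent}) gives
\[
\rho(s+b)\le(s+h)\log_2(s+h).
\]
Lemma \ref{lm:bl} for the uniform distribution on $\cS$ alone gives $\rho(s-b)\le s\log_2s$. Adding these and using $h<\rho$, we get
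\[
f_2(s):=2\rho s-s\log_2s-(s+\rho)\log_2(s+\rho)<0.
\]
The function $f_2$ is concave, and $s$ lies between $\rho$ and $s_1=2^{\rho-2}$. At the first endpoint,
\[
f_2(\rho)=\rho(2\rho-2-3\log_2\rho)\ge0,
\]
since $\rho\ge4$. For the second, put $v=\rho/s_1\le1$. By convexity $(1+v)\log_2(1+v)\le2v$, so
\begin{align*}
f_2(s_1)/s_1&=4-v(\rho-2)-(1+v)\log_2(1+v)\\
&\ge4-v\rho=4(1-\rho^2/2^\rho)\ge0.
\end{align*}
Hence $f_2(s)\ge0$, a contradiction.
\end{proof}

\begin{thm}\label{th:exact}
Let $g=\lceil L/u\rceil\ge\log_2N+4$ and $c=\lceil N/g\rceil$. For the moduli and range in (\ref{eq:mod}), and for all $0<\delta<\Gamma/(4c)$,
\[
E(\delta)=(2c-1)\,\delta.
\]
\end{thm}
\begin{proof}
By Theorem \ref{th:lower} and Lemma \ref{lm:conf}, it remains to show that confusable inputs $X,Y$ satisfy $d(X,Y)\le(2c-1)\eta$. Apply Lemma \ref{lm:block} to the points of $X\cup Y$, and identify blocks with their labels.

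\emph{Step 1: each block contains equally many points of $X$ and $Y$.} By Lemma \ref{lm:block}, two points paired modulo $M_l$ lie in blocks that are equivalent under $\sim_l$. So each class of blocks contains equally many points of $X$ and $Y$. An unbalanced block is then equivalent, for every $l$, to another unbalanced block. Lemma \ref{lm:iso} with $\cH=\emptyset$ shows that there is no unbalanced block.

Let $F(t)$ and $G(t)$ count the points of $X$ and of $Y$ in $(-\infty,t]$. Define
\[
f_-(t)=G(t)-F(t-\eta),\quad f_+(t)=F(t+\eta)-G(t).
\]
A point outside the blocks is at distance more than $1$ from $X\cup Y$. By Step 1, both functions vanish there. Also,
\begin{equation}\label{eq:window}
f_-(t)+f_+(t)=|X\cap(t-\eta,t+\eta]|.
\end{equation}

\emph{Step 2: for all $t$ and $l$, and for both signs,}
\begin{equation}\label{eq:per}
\textstyle\sum_{n\in M_l\Z}f_\pm(t+n)\ge0.
\end{equation}
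The blocks have total length less than $M_l$, so there is $\tau<t-1$ such that $\tau+M_l\Z$ misses all of them. Put $\tilde X=X+M_l\Z$ and $\tilde Y=Y+M_l\Z$. Subtracting the zero terms $f_\pm(\tau+n)$ turns the two sums into
\begin{align*}
&|\tilde Y\cap(\tau,t]|-|\tilde X\cap(\tau-\eta,t-\eta]|,\\
&|\tilde X\cap(\tau+\eta,t+\eta]|-|\tilde Y\cap(\tau,t]|.
\end{align*}
No point of $\tilde X\cup\tilde Y$ is within distance $1$ of $\tau$. The periodic pairing therefore shows that both differences are nonnegative.

\emph{Step 3: if $f_-(t)<0$, then at least $g$ points of $X$ lie in $(t-\eta,t+\eta]+\Z$.} Let $\cS$ consist of the blocks containing a point of $t+\Z$ at which $f_-$ or $f_+$ is negative. It is nonempty. Let $\cH$ consist of the other blocks that contain a point of $X$ in $(t-\eta,t+\eta]+\Z$.

Take $\phi\in\cS$, with one of the two functions negative at $t_1\in I_\phi\cap(t+\Z)$, and take any $l$. By (\ref{eq:per}), the same function is positive at some $t_2\in t_1+M_l\Z$. This point lies in a block $I_\psi$ with $\psi\sim_l\phi$. Blocks are shorter than $M_l$, so $\psi\ne\phi$. If $\psi\notin\cS$, the other function is nonnegative at $t_2$. Then (\ref{eq:window}) gives a point of $X$ in $(t_2-\eta,t_2+\eta]$. It lies in $I_\psi$ by Lemma \ref{lm:block}, so $\psi\in\cH$. Lemma \ref{lm:iso} now gives $|\cH|\ge g$.

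\emph{Step 4: counting.} Suppose that $d(X,Y)>(2c-1)\eta$. By symmetry, assume $Y_{(i)}>X_{(i)}+(2c-1)\eta$ for some $i$. For $1\le j\le c$ and $t=X_{(i)}+(2j-1)\eta$, we have $F(t-\eta)\ge i>G(t)$. By Step 3, each of the $c$ sets
\[
\big(X_{(i)}+(2j-2)\eta,\ X_{(i)}+2j\eta\big]+\Z
\]
contains at least $g$ points of $X$. Since $2c\eta<1$, these sets are disjoint, and none contains $X_{(i)}$. Hence $N\ge cg+1$, contrary to the definition of $c$.
\end{proof}

A logarithmic condition on $g$ is needed. For the moduli (\ref{eq:mod}), the group products satisfy $P_1+\dots+P_g\le L(2Q)^{k-1}<K$. The $2^{g-1}$ sums over even subsets of the $P_j$ have the same residues as the sums over odd subsets, and only the former include $0$. This is the classical parity construction; see \cite{two} for $g=2$ and \cite{lester} for projections. So uniqueness fails if $g\le\log_2N+1$. For each $N$, at most three values of $g$ lie between this range and (\ref{eq:range}).

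Finally, we express the tradeoff in terms of the lcm. Let $C\ge1$. Consider all moduli and ranges with $\max_lM_l\le K^\epsilon$ for which $E(\delta)\le C\delta$ for all small $\delta$. Let $R(N,C)$ be the limit, as $\epsilon\to0$, of the infimum of $\log P/\log K$ over these systems.

\begin{cor}\label{co:exp}
Let $c=\lfloor(C+1)/2\rfloor$. Then
\[
R(N,C)\ge\lceil N/c\rceil-1,
\]
with equality whenever $\lceil N/c\rceil\ge\log_2N+4$.
\end{cor}
\begin{proof}
Theorem \ref{th:lower} forces $\lceil N/g\rceil\le c$, that is, $g\ge\lceil N/c\rceil$. By (\ref{eq:gP}), $\log P/\log K\ge(1-\epsilon)(g-1)$. For equality, take $g=\lceil N/c\rceil$ and $L=u(g-1)+1$ in Theorem \ref{th:exact}. By (\ref{eq:size}), $M_l<K^{1/u}$ and $P<K^{g-1+1/u}$. Let $u\to\infty$.
\end{proof}

\section{Error Tolerance Strengthening and Its Limit}
\noindent For $N\ge7$, Theorem \ref{th:exact} with $g=N$ gives error $\delta$ for all $\delta<\Gamma/4$, but only for special moduli. In this section we show that about three times this covering number suffices for all moduli, and that $g=N$ does not.

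\begin{thm}\label{th:quarter}
For all moduli with $g\ge3N-1$, and for all $0<\delta<\Gamma/4$, we have $E(\delta)=\delta$.
\end{thm}
\begin{proof}
Theorem \ref{th:lower} gives $E(\delta)\ge\delta$. Suppose that $X,Y$ are confusable and $d(X,Y)>\eta$. Fix a maximum matching of neighbors. It leaves $r\ge1$ points of each input unmatched. By the deficiency form of Hall's theorem, some $S_0\subseteq X$ has exactly $|S_0|-r\le N-r$ neighbors.

We first find a deficient set of small diameter. Since $2\eta<1$, we can choose $\lambda$ with
\[
2\eta(N-r)/r<\lambda<N/r-2\eta.
\]
Cut the line into cells of length $\lambda$ with a uniformly random offset. This splits $S_0$ into parts. An interval $[y-\eta,y+\eta]$ meets $1+2\eta/\lambda$ cells on average. So the numbers of neighbors of the parts have expected sum at most
\[
(|S_0|-r)(1+2\eta/\lambda)<|S_0|.
\]
For some offset, one part $S$ is therefore deficient. Apply Lemma \ref{lm:hall} to it. Then $J^+$ has length at most $\lambda+2\eta<N/r$.

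If $n\in\Omega$, there is $y\in Y$ with $y+n\in J^+$ that is either unmatched, or matched to some $x$ with $x+n\notin J$. An unmatched $y$ accounts for at most $\lceil N/r\rceil$ values of $n$. For a matched $y$, we must have
\[
x+n\in[\alpha-2\eta,\alpha)\cup(\beta,\beta+2\eta],
\]
which allows at most two values. Hence
\[
g\le|\Omega|\le r\lceil N/r\rceil+2(N-r)\le3N-r-1.
\]
This contradicts $g\ge3N-1$.
\end{proof}

The hypothesis of \cite[Theorem 4]{found} implies $g>N$. At about three times that redundancy, Theorem \ref{th:quarter} replaces the bound $3\Gamma/4$ by the optimal bound $\delta$.

In the other direction, $N$ numbers with errors $\delta$ inherit the ambiguities of one number with errors $N\delta$.

\begin{thm}\label{th:tol}
Suppose that $2N\delta\le w\le D-2N\delta$ and $d_{m_l}(w,0)\le2N\delta$ for every $l$. Then $E(\delta)\ge w/2-N\delta$.
\end{thm}
\begin{proof}
Put $y^*=w+(N-1)\eta$ and
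\begin{align*}
X&=\{0,2\eta,\dots,(2N-2)\eta\},\\
Y&=\{\eta,3\eta,\dots,(2N-3)\eta\}\cup\{y^*\}.
\end{align*}
Modulo each $M_l$, the point $y^*$ has a representative in $[-\eta,(2N-1)\eta]$. It can therefore be paired with some $x^*\in X$. Pair each $x<x^*$ with $x+\eta$, and each $x>x^*$ with $x-\eta$. Thus $X$ and $Y$ are confusable. Their largest elements differ by at least $w-(N-1)\eta$, and Lemma \ref{lm:conf} applies.
\end{proof}

\begin{cor}\label{co:bad}
Let $2\le L\le N$, and let $A$ be a sufficiently large multiple of $(L!)^2$. Put $M_l=1+A/l$ and $K=A+L$. Then $g=L$, $P>A^L/L!$, and Assumption \ref{as:u} holds, but
\[
E\Big(\frac{(L-1)\Gamma}{4N}\Big)\ge\frac{D-L\Gamma}2.
\]
\end{cor}
\begin{proof}
Every $M_l$ is $1$ modulo $L!$, and a common divisor of $M_l$ and $M_j$ divides $lM_l-jM_j=l-j$. So the $M_l$ are pairwise co-prime. Since $L$ divides $K$, the number $K$ is not a product of some of them. For large $A$, any two have product above $K$, and (\ref{eq:deg}) holds. Finally, $w=A+(L+1)/2$ is within $(L-1)/2$ of $lM_l=A+l$ for every $l$. Theorem \ref{th:tol} with $2N\delta=(L-1)/2$ gives $E(\delta)\ge(A+1)/2$.
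\end{proof}

Error $D/2$ is achieved by ignoring the observations, so this failure is essentially total. The case $L=2$ shows that the threshold $\Gamma/(4N)$ of \cite{tsp} cannot be raised on the strength of uniqueness alone. For $L=N$, Theorem \ref{th:crit} gives $E(\delta)=\delta$ below $\Gamma/(4N)$, yet reconstruction fails at $\delta=(1-1/N)\Gamma/4$. Here $P$ is of order $K^N$. Thus, for arbitrary moduli and errors up to $\Gamma/4$, the exponent $1/N$ of the dynamic range in \cite{found} cannot be increased.

\section{Conclusion and Prospect}
\noindent With covering number $g\ge\log_2N+4$, the best possible error amplification for $N$ unordered numbers is exactly $2\lceil N/g\rceil-1$. In particular, the linear growth in redundancy discussed in \cite{du} is unavoidable for any scheme whose error is at most a fixed multiple of $\delta$ on every input. Our bounds concern worst-case inputs, and do not limit the performance on the uniformly random inputs simulated there.

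Several questions remain. The scheme of Lemma \ref{lm:conf} is not claimed to be efficient. The moduli (\ref{eq:mod}) can be chosen with bit length polynomial in $N$ and $L$, but they are far too large for practice, and we do not know whether small moduli can match them. Finally, the least $g$ that guarantees $E(\delta)=\delta$ for all moduli and all $\delta<\Gamma/4$ lies between $N+1$ and $3N-1$. Its exact value is open.

\begin{thebibliography}{99}
\bibitem{blr} Y.~F. Bilu, V.~F. Lev, and I.~Z. Ruzsa. Rectification principles in additive number theory. \emph{Discrete Comput. Geom.}, 19:343--353, 1998.
\bibitem{bcdz} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities. In \emph{Proc. STOC}, 2026. arXiv:2510.13775.
\bibitem{cdksy} M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.
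\bibitem{du} N. Du, Z. Wang, and H. Xiao. Statistical robust Chinese remainder theorem for multiple numbers: Wrapped Gaussian mixture model. arXiv:1811.11339, 2018.
\bibitem{dym} N. Dym, M. Wellershoff, E. Tsoukanis, D. Freeman, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. Preprint, 2025.
\bibitem{guo} G. Guo and X.-G. Xia. Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors. arXiv:2609.22615, 2026.
\bibitem{gk} V. Guruswami and S. Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36(2):161--185, 2016.
\bibitem{lester} C.~G. Lester and R.~H. S{\o}rensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.
\bibitem{rtwo} X. Li, X.-G. Xia, W. Wang, and W. Wang. A robust generalized Chinese remainder theorem for two integers. \emph{IEEE Trans. Inf. Theory}, 62(12):7491--7504, 2016.
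\bibitem{liao} H. Liao and X.-G. Xia. A sharpened dynamic range of a generalized Chinese remainder theorem for multiple integers. \emph{IEEE Trans. Inf. Theory}, 53(1):428--433, 2007.
\bibitem{peres} Y. Peres and A. Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490, 2014.
\bibitem{two} W. Wang, X. Li, X.-G. Xia, and W. Wang. The largest dynamic range of a generalized Chinese remainder theorem for two integers. \emph{IEEE Signal Process. Lett.}, 22(2):254--258, 2015.
\bibitem{closed} W. Wang and X.-G. Xia. A closed-form robust Chinese remainder theorem and its performance analysis. \emph{IEEE Trans. Signal Process.}, 58(11):5655--5666, 2010.
\bibitem{xia} X.-G. Xia. An efficient frequency-determination algorithm from multiple undersampled waveforms. \emph{IEEE Signal Process. Lett.}, 7(2):34--37, 2000.
\bibitem{tsp} H. Xiao, Y. Huang, Y. Ye, and G. Xiao. Robustness in Chinese remainder theorem for multiple numbers and remainder coding. \emph{IEEE Trans. Signal Process.}, 66(16):4347--4361, 2018.
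\bibitem{found} H. Xiao, Y. Zhang, and G. Xiao. On the foundation of sparse sensing (Part I): Necessary and sufficient sampling theory and robust remaindering problem. arXiv:2108.10423, 2021.
\bibitem{towards} L. Xiao, X.-G. Xia, and H. Huo. Towards robustness in residue number systems. \emph{IEEE Trans. Signal Process.}, 65(6):1497--1510, 2017.
\end{thebibliography}
\end{document}
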